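# SHARP GROWTH OF SWITCHING TIME SENSITIVITIES FOR HYPERBOLIC CONSERVATION LAWS WITH SWITCHED NODE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar conservation laws with a uniformly concave flux on a single junction with fixed turning fractions, where a signal gives green to at most one incoming road at a time. For switched boundary data on a half-line, tracking functionals are Lipschitz continuous in the switching times, uniformly in their number $n$. At a junction, we bound the Lipschitz constant by a multiple of the largest norm of a product of at most $n$ explicit projections. For a vehicle count in a window that the signal can influence, this order is attained by initial data depending on $n$. The bound either stays bounded or grows exponentially, and we characterize the turning matrices of each kind. At every three-arm junction without U-turns whose turning fractions avoid one hypersurface, suitable constant data and a periodic signal produce exponentially many local minima in one switching time, although the observed state is a single shock. For one fixed junction with five incoming roads, exact minimization over one switching time is NP-hard.

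**Key words.** optimal control; scalar conservation law; switching times; traffic light; shock sensitivity; lower bound

**AMS subject classifications.** 49K40; 35L65; 35R02; 90B20; 37E05

## 1. Introduction.

In this paper we determine how sensitive a tracking functional can be to the switching times of a node condition. The objective functionals have the form

$$J(y):=\sum_{e\in\mathcal E}\int_{W_e}\psi_e\big(y_e(T,x),y_{d,e}(x)\big)\,\mathrm dx, \tag{1.1}$$

with $\psi_e\in C^{1,1}_{\rm loc}(\mathbb R^2)$ and $y_{d,e}\in BV(W_e)$. The finite set of roads $\mathcal E=\mathcal I\cup\mathcal O$ consists of *approaches* $i\in\mathcal I$, with $\Omega_i=(-\infty,0)$ and $W_i=(-b,-a)$, and *exits* $j\in\mathcal O$, with $\Omega_j=(0,\infty)$ and $W_j=(a,b)$. Here $0<a<b<\infty$. The state solves the Lighthill–Whitham–Richards model

$$\begin{aligned}
\partial_ty_e+\partial_xf(y_e)&=0&&\text{on }(0,T)\times\Omega_e,\\
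y_e(0,\cdot)&=y_e^0&&\text{on }\Omega_e,
\end{aligned}\tag{1.2}$$

coupled at $x=0$ by the first-in-first-out node condition (2.1). This condition has the modes $i\in\mathcal I$ (green for approach $i$ only) and $0$ (all red). A *plan* consists of modes $\mu_0,\dots,\mu_n$, not necessarily distinct, and times $0=t_0<t_1<\dots<t_n<t_{n+1}=T$. Mode $\mu_k$ is active on $(t_k,t_{k+1})$, and the controls are $t_1,\dots,t_n$.

For switched boundary data on a half-line, Pfaff and Ulbrich [18], building on [22], proved that such functionals are continuously differentiable in the shock generating switching times under nondegeneracy conditions. Moreover, by the $L^1$-stability in [18, Proposition 2.1], the partial derivatives are bounded independently of $n$. They proposed their calculus as a basis for gradient-based methods and for the control of networks through the switching times between node modes. It has since been extended to a traffic light on one road [19], to state constraints [20], and to generalized Riemann problems for systems [1].

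We show how much of this picture survives at a single junction.

- Theorem 3.2 gives the worst-case Lipschitz constant for every turning matrix, up to factors independent of $n$.
- Theorem 3.3 identifies the matrices for which it stays bounded. For all others it grows exponentially. This includes every four-arm intersection in which each approach feeds exactly the three other arms.
- Theorem 3.5 treats three-arm junctions outside the bounded class. For suitable constant data and periodic signals, the objective is exponentially steep on a whole interval of values of $t_1$ and has exponentially many local minima there. The effect persists under perturbations.
- Theorems 3.7 and 3.8 give an explicit instance and derive from it the NP-hardness of optimizing one switching time.

None of this contradicts a theorem of [18]. It limits what an extension of that calculus to networks can deliver.

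The closest earlier result that we know is due to Coclite, Garavello and Piccoli [3]. They disproved Lipschitz dependence on the initial data at an unsignalized junction with two incoming roads by amplifying shifts of waves. Our mechanism also amplifies shifts, but each mode alone is stable, and the growth comes from switching. Products of oblique projections are familiar from the Skorokhod problem [7, 14].

Concerning the dynamics, undersaturated fixed-time queueing networks without spillback converge to a unique periodic orbit [15]. Signals with spillback are studied in [8, 9]. Jin [11] found unstable stationary states in a diverge–merge network and proved that its return map is not chaotic. Chaos is known for fluid models with state-dependent switching [2] and for a single car passing a sequence of lights [21]. Here the signal is open loop and the network has one node. Known hardness results for queueing control, such as [17], take the network as part of the input, whereas ours is fixed. We are not aware of earlier sharp bounds in terms of the number of switches.

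In §2 we reduce the junction problem to a recursion for vehicle counts. The main results are stated in §3 and proved in §4.

## 2. The junction problem.

### 2.1. Entropy solutions at the junction.

The following assumptions hold throughout.

**(A1)** $f\in C^3([0,1])$, $f''<0$, $f(0)=f(1)=0$, and $\max f=f(\sigma)=1$. The initial data are measurable with values in $[0,1]$.

**(A2)** The turning matrix $A=(\alpha_{ji})_{j\in\mathcal O,i\in\mathcal I}$ is nonnegative and its columns sum to $1$.

For $e,i\in\mathcal I$ we put $\alpha_{ei}:=1$ if $e=i$ and $\alpha_{ei}:=0$ otherwise. Thus every road $e$ has a row $\alpha_e\in\mathbb R^{\mathcal I}$.

Entropy solutions are understood in the sense of Kružkov, with values in $[0,1]$ and continuous in time with values in $L^1_{\rm loc}$. Since $f\in C^3$ and $f''\neq0$, they have traces at $x=0$, attained in $L^1(0,T)$ [23]. The *demand* of an approach and the *supply* of an exit are

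$$c_i(t):=f(\min\{y_i(t,0-),\sigma\}),\qquad c_j(t):=f(\max\{y_j(t,0+),\sigma\}).$$

**Definition 2.1 (Solution).** *Entropy solutions $(y_e)$ of (1.2) solve the junction problem if, for almost all $t$ and all $e\in\mathcal E$, the flux trace $\gamma_e(t)$ at $x=0$ vanishes in mode $0$ and satisfies*

$$\gamma_e(t)=\alpha_{ei}\min_{e':\,\alpha_{e'i}>0}\frac{c_{e'}(t)}{\alpha_{e'i}}\qquad\text{in mode }i. \tag{2.1}$$

This is the standard diverge rule [5]: the green approach sends the largest flux compatible with its turning fractions.

### 2.2. Structural properties of solutions.

We use cumulative counts and the Lax–Hopf formula. This technique is well known [6, 10, 13, 16], and we include proofs of the versions that we need.

On an exit let $w:=y$ and $F:=f$. On an approach let $w(t,x):=1-y(t,-x)$ and $F:=f(1-\cdot)$. In both cases $w$ is an entropy solution of $w_t+F(w)_x=0$ on $x>0$, and

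$$c_e(t)=F(\max\{w(t,0+),\sigma_F\}),$$

where $\sigma_F$ maximizes $F$. Put $\Lambda:=\max|f'|$ and

$$K(t,x):=\max_{0\le w\le1}\big(tF(w)-xw\big),\qquad t\ge0,\ x\in\mathbb R.$$

The function $K$ is nonnegative, nondecreasing in $t$, nonincreasing in $x$, and $1$-Lipschitz in each variable. We have $K(t,0)=t$, and $K(t,x)=0$ exactly when $x\ge tF'(0)$. For $t>0$, the maximizer is $-K_x=(F')^{-1}(x/t)$, where the inverse is continued by the constants $1$ and $0$.

Given $w^0$ and a continuous function $N$ on $[0,T]$, define

$$V^0(t,x):=\min_{z\ge0}\Big(K(t,x-z)-\int_0^zw^0\Big),\qquad V^B(t,x):=\min_{0\le s\le t}\big(N(s)+K(t-s,x)\big). \tag{2.2}$$

The function $\bar N:=V^0(\cdot,0)$ is Lipschitz and nondecreasing, and it depends only on $w^0$. We call $N$ *admissible* if it is Lipschitz, $N(0)=0$, $0\le N'\le1$ and $N\le\bar N$.

**Lemma 2.2 (One road).**

(i) *The map $w\mapsto N$, $N(t):=\int_0^tF(w(s,0+))\,\mathrm ds$, is a bijection from the entropy solutions on $x>0$ with initial datum $w^0$ onto the admissible functions. Its inverse is $w=-V_x$ with $V:=\min\{V^0,V^B\}$.*

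(ii) *For almost all $t$, the value $F(\max\{w(t,0+),\sigma_F\})$ equals $1$ if $N(t)<\bar N(t)$, and equals $N'(t)$ if $N(t)=\bar N(t)$.*

(iii) *The total variation of $w(T,\cdot)$ on $(a,b)$ is bounded in terms of $f,T,a,b$.*

*Proof.* (i) Given $w$, put $U(t,x):=N(t)-\int_0^xw(t,\cdot)$. This function is Lipschitz, with $U_t=F(w)$ and $U_x=-w$. Integrating along almost all segments and using continuity gives

$$U(t,x)\le U(s,z)+K(t-s,x-z)\qquad(s\le t,\ x,z\ge0).$$

Hence $N$ is admissible and $U\le V$. By [4], applied locally, an extreme backward characteristic from an interior point is a segment of slope $F'(w)$ along which the traces of $w$ agree and are constant. It extends to $t=0$ or to $x=0$, and equality holds along it. So $U=V$.

Conversely, let $N$ be admissible. Then $V(t,0)=N(t)$ and $-1\le V_x\le0$. For $x>0$ continue $K(t-s,x)$ by zero to $s>t$. Since $N$ is nondecreasing, the minimum defining $V^B$ may then be taken over $s\in[0,T]$.

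Thus $V$ is an attained lower envelope of $C^1$ solutions of $V_t=F(-V_x)$, whose gradients are locally uniformly Lipschitz in $\{t>0,x>0\}$. It is therefore locally semiconcave and solves this equation wherever it is differentiable. So $w=-V_x$ is a weak solution that locally satisfies Oleinik's condition $w_x\ge-C$, and hence is an entropy solution.

For $x>\Lambda t$, $V$ is the Lax–Hopf solution of the Cauchy problem with $w^0$ continued by zero. So the initial datum is attained. Letting $x\to0$ in $V(t,x)-V(0,x)=\int_0^tF(w(s,x))\,\mathrm ds$ shows that $w$ is mapped to $N$.

(ii) If $N(t)<\bar N(t)$, then $V=V^B$ near $(t,0)$. Since $K_x\ge-\sigma_F$ for $x>0$, we have $w\le\sigma_F$ there.

If $N(t)=\bar N(t)$ with $t>0$, let $z$ be a minimizer for $V^0(t,0)$. Then

$$-\int_0^xw(t,\cdot)\le K(t,x-z)-K(t,-z)\le-\sigma_Fx+o(x).$$

The averages of $w(t,\cdot)$ over $(0,x)$ converge to the trace in $L^1(0,T)$. Hence $w(t,0+)\ge\sigma_F$ for almost all such $t$.

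(iii) At time $T$, the functions in (2.2) have uniformly bounded second $x$-derivatives on $(a,b)$, because $K(T-s,\cdot)$ vanishes there unless $T-s\ge a/\Lambda$. Hence $w_x(T,\cdot)\ge-C$. Together with $0\le w\le1$ this gives the claim. ∎

From now on $N_e$, $\bar N_e$, $V_e$ denote these objects on road $e$, and $N:=(N_i)_{i\in\mathcal I}$.

**Proposition 2.3 (Existence, uniqueness and counts).** *Every plan has a unique solution, and $N_e=\alpha_e\cdot N$ for all $e$. The count of an approach is constant while it has red. If mode $i$ is active on $(s,t)$, then*

$$N_i(t)=\min\Big\{N_i(s)+t-s,\ \min_{e:\,\alpha_{ei}>0}\ \min_{s\le r\le t}\big(B_e(r)+t-r\big)\Big\}, \tag{2.3}$$

*where*

$$B_e(r):=\frac1{\alpha_{ei}}\Big(\bar N_e(r)-\sum_{l\ne i}\alpha_{el}N_l(s)\Big).$$

*If each $B_e$ is affine or $1$-Lipschitz on $[s,t]$, then*

$$N_i(t)=\min\Big\{N_i(s)+t-s,\ \min_{e:\,\alpha_{ei}>0}B_e(t)\Big\}. \tag{2.4}$$

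*Proof.* Definition 2.1 forces $N_e=\alpha_e\cdot N$ and the constancy of the red counts. We argue phase by phase. Constant counts remain admissible because $\bar N_e$ is nondecreasing. In mode $i$, admissibility of all counts therefore means

$$0\le N_i'\le1,\qquad N_i\le B:=\min_eB_e.$$

By Lemma 2.2(ii), $c_e/\alpha_{ei}$ equals $N_i'$ where $N_i=B_e$, and equals $1/\alpha_{ei}\ge1$ elsewhere. As $\alpha_{ii}=1$, condition (2.1) is equivalent to $N_i'=1$ almost everywhere on $\{N_i<B\}$.

These properties imply "$\le$" in (2.3). Equality follows by taking the last $r\in[s,t]$ with $N_i(r)=B(r)$, or the first term if there is no such $r$.

Conversely, define $N_i$ by (2.3). It has the correct value at $s$ and is nondecreasing, since $B$ is nondecreasing and $B(s)\ge N_i(s)$. Also $N_i\le B$, and $N_i(t)-t$ is nonincreasing and locally constant on $\{N_i<B\}$. Lemma 2.2(i) now gives existence and uniqueness.

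For (2.4), note that the inner minimum is attained at $r=t$ or $r=s$, and that $r=s$ gives a value no smaller than the first term. ∎

Our lower bounds mostly use the numbers of vehicles in the windows,

$$Q_i(y):=\int_{-b}^{-a}y_i(T,x)\,\mathrm dx=b-a-V_i(T,a)+V_i(T,b),\qquad Q:=\sum_{i\in\mathcal I}Q_i. \tag{2.5}$$

For the examples with constant data we assume:

**(A3)** $a<T/(1-\sigma)<b$, and $y_i^0\equiv\sigma$ for all $i\in\mathcal I$.

**Lemma 2.4 (Constant data and terminal states).**

(i) *If $w^0\equiv\omega$, then $V^0(t,x)\ge tF(\omega)-\omega x$, with equality for $x\ge tF'(\omega)$. In particular, $\bar N(t)=tF(\omega)$ if $\omega\ge\sigma_F$.*

(ii) *If $N_e$ is constant on $[T_1,T]$, $x\ge0$, and $N_e(T)\le K(T-T_1,x)$, then $V_e^B(T,x)=N_e(T)$.*

(iii) *Under (A3) there is $T_0\in(0,T)$, depending only on $f,T,a$, with the following property. For every plan that is all red after $T_0$, the state $y_i(T,\cdot)$ on each approach is a single shock from $\sigma$ to $1$, located at*

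$$x_i=-\frac{T-N_i(T)}{1-\sigma}\in(-b,-a).$$

*In particular, $Q_i=\mathrm{const}-N_i(T)$.*

*Proof.* (i) Insert $w=\omega$ in the definition of $K$. Equality holds for $z=x-tF'(\omega)$.

(ii) In (2.2), the choice $s=T$ gives $N_e(T)$, and no $s\ge T_1$ gives less. For $s<T_1$ we have $K(T-s,x)\ge N_e(T)$.

(iii) Here $\omega=1-\sigma=\sigma_F$ and $V^0(T,x)=T-\omega x$. Since $1/\omega=F(\omega)/\omega<F'(0)$, we can choose $T_0>0$ with $T_0\le K(T-T_0,T/\omega)$ and $T_0<T-\omega a$. As $N_i(T)\le T_0$, part (ii) applies for $x\le T/\omega$. For larger $x$ we have $V^0<0\le V^B$. Thus $V_i(T,x)=\min\{N_i(T),T-\omega x\}$. ∎

## 3. Sensitivity with respect to the switching times.

A congested exit passes a perturbation from one approach to another and rescales it by a quotient of turning fractions. The following example shows why this can be unstable.

**Example 1.** *Let two approaches split their traffic between two exits in the proportions $(\frac23,\frac13)$ and $(\frac13,\frac23)$. Suppose that a shifted switching time changes $N_1$ by a small amount $\delta$. If the first exit alone attains the minimum (2.4) in the next green phase of approach 2, then $N_2$ changes by $-2\delta$. If the second exit then does so for approach 1, the change of $N_1$ becomes $4\delta$.*

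### 3.1. Definitions.

Let $\mathbf 1_i$ be the unit vectors of $\mathbb R^{\mathcal I}$, and let $\mathcal I_j:=\{i:\alpha_{ji}>0\}$ be the set of approaches feeding exit $j$.

**Definition 3.1 (Sensitivity, projections, cycles).**

(i) *$L_n(J)$ is the supremum, over all initial data and all modes $\mu_0,\dots,\mu_n$, of the Lipschitz constant of $(t_1,\dots,t_n)\mapsto J(y)$ with respect to the $\ell^1$-norm.*

(ii) *For $e\in\mathcal E$ and $i\in\mathcal I$ with $\alpha_{ei}>0$, let*

$$P_{ei}\,\delta:=\delta-\frac{\alpha_e\cdot\delta}{\alpha_{ei}}\,\mathbf 1_i,\qquad\delta\in\mathbb R^{\mathcal I}.$$

*$\Pi_n$ is the largest $\ell^\infty$ operator norm of a product of at most $n$ of these projections, the empty product included.*

(iii) *A cycle consists of distinct approaches $i_1,\dots,i_m$ and distinct exits $j_1,\dots,j_m$, $m\ge2$, with $i_k,i_{k+1}\in\mathcal I_{j_k}$ and $i_{m+1}:=i_1$. Its gain is $\kappa:=\prod_k\alpha_{j_ki_k}/\alpha_{j_ki_{k+1}}$.*

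Reversing a cycle inverts its gain. Since $\Pi_{n+m}\le\Pi_n\Pi_m$, the limit $\rho(A):=\lim\Pi_n^{1/n}$ exists. It is the joint spectral radius of the projections together with the identity.

### 3.2. Main results.

**Theorem 3.2 (Sharp growth).** *Let (A1) and (A2) hold.*

(i) *For every $J$ of the form (1.1) there is $C$ such that $L_n(J)\le C\,\Pi_n$ for all $n$.*

(ii) *If $a<T|f'(1)|$, then*

$$L_n(Q)\ge\frac{\Pi_n}{|\mathcal I|\,\Pi_2}\qquad\text{for all }n\ge2.$$

*This lower bound is realized by $|\partial Q/\partial t_1|$ for a plan and $C^1$ initial data that depend on $n$.*

The condition in (ii) says that waves from the node can reach the windows by time $T$.

**Theorem 3.3 (Dichotomy).** *The sequence $\Pi_n$ is bounded if both of the following conditions hold.*

**(B1)** *Every cycle has gain $1$.*

**(B2)** *If $|\mathcal I_j|\ge3$, $|\mathcal I_{j'}|\ge2$ and $\mathcal I_j\cap\mathcal I_{j'}\ne\emptyset$, then $\mathcal I_j=\mathcal I_{j'}$.*

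*Otherwise $\rho(A)>1$. Hence, if $a<T|f'(1)|$, then $L_n(Q)$ is bounded under (B1)–(B2) and grows exponentially in all other cases.*

**Remark 3.4.** Suppose that $|\mathcal I_j|\le2$ for all $j$. Then each projection replaces a coordinate $\delta_i$ by $0$ or by some $-(\alpha_{jl}/\alpha_{ji})\delta_l$. So $\Pi_n$ is the largest product of such quotients along a walk of at most $n$ steps. Splitting off cycles shows that $\Pi_n$ is comparable to $\rho(A)^n$, and that $\rho(A)$ is the maximum of $1$ and the numbers $\kappa^{1/m}$ over all cycles.

We turn to constant data. A *three-arm junction* has approaches $1,2,3$ and exits $1',2',3'$, with $\mathcal I_{k'}=\{k,k+1\}$ modulo $3$. This describes three two-way streets meeting without U-turns. Its gain is

$$\kappa=g_1g_2g_3,\qquad g_k:=\alpha_{k'k}/\alpha_{k',k+1}.$$

After renumbering we have $\kappa\ge1$, and then $\rho(A)=\kappa^{1/3}$.

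**Theorem 3.5 (Constant data).** *Consider a three-arm junction with $\kappa>1$ under (A1)–(A3). There are constant exit densities, durations $\ell\in(0,1)^4$ with sum $1$, a nondegenerate compact interval $\mathcal T\subset(0,1)$, and constants $\eta,c,C>0$, $\lambda>1$ with the following property.*

*Let $h_0,\dots,h_m>0$ satisfy $1\le h_{k+1}/h_k\le1+\eta$. Consider a plan that is all red until $t_1\in h_0\mathcal T$ and uses mode $1$ until $h_0$. It then runs through the modes $(2,3,0,1)$ in rounds $k=0,\dots,m-1$, with durations within $\eta h_k$ of $h_k\ell$. The rounds end by time $T_0$ and are followed by all red.*

*Then $Q_1$ is a continuous piecewise affine function of $t_1\in h_0\mathcal T$, and:*

(i) *every slope has modulus at least $c\lambda^m$;*

(ii) *every subinterval of length $Ch_0\lambda^{-m}$ contains a strict local minimizer;*

(iii) *$\max Q_1-\min Q_1\ge c\,h_m$.*

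*The same holds if the exit densities and the positive entries of $A$ are changed by at most $\eta$, subject to (A2).*

Periodic signals correspond to $h_k\equiv h$ and durations $h\ell$. By Lemma 2.4(iii), the observed state is a single shock between two fixed constants for every $t_1$. The kinks in (ii) are thus invisible in the structure of that state.

**Corollary 3.6 (No uniform modulus of continuity).** *In the setting of Theorem 3.5 there are fixed constant data and $c',C'>0$ with the following property. For each $m$ there are two plans with $4m+2$ switching times that differ only in $t_1$, by at most $C'(1+\eta)^{-m}$, and whose values of $Q_1$ differ by at least $c'$.*

*Proof.* Take $h_k=(1+\eta)^{k-m}h$ with $h(1+1/\eta)=T_0$ and durations $h_k\ell$, and apply (iii). ∎

For an explicit instance let

$$A_0:=\begin{pmatrix}2/3&1/2&0\\0&1/2&1/2\\1/3&0&1/2\end{pmatrix},\qquad y_j^0\equiv y^*>\sigma,\quad f(y^*)=\tfrac3{13}. \tag{3.1}$$

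The *basic plan* with time unit $h$ is all red until $t_1\in[52h,58h]$ and uses mode $1$ until $78h$. It then repeats the modes $(2,3,1)$ with durations $(39h,78h,39h)$. These rounds end by time $T_0$ and are followed by all red.

**Theorem 3.7 (An explicit objective).** *Under (A1), (A3) and (3.1), the basic plan with $m+1$ rounds yields*

$$Q_2=\mathrm{const}+\tfrac43\,h\,\tau^m(54-t_1/h),\qquad\tau(v):=\min\{v+3,-2v\},$$

*where $\tau^m$ is the $m$-th iterate. All slopes of $Q_2$ have modulus at least $\frac43\,2^{\lfloor m/2\rfloor}$. For $m\ge3$, the number of strict local minimizers that are not global is at least the Fibonacci number $\mathrm{Fib}_{m-2}$, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.*

Here $n=3m+5$ and $\rho(A_0)=2^{1/3}$. At $t_1=54h$ the slope has modulus $\frac43\,2^m$. So at this junction constant data and a periodic signal already attain the order in Theorem 3.2(i).

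**Theorem 3.8 (Hardness for one switching time).** *Fix $f(y)=4y(1-y)$ and rational $T,a,b$, and assume (A3). Add to the junction (3.1) two approaches $4,5$ with the same turning fractions as approach $3$, and let*

$$J(y)=\sum_{i=4,5}\int_{-b}^{-a}\big(y_i(T,x)-y_d(x)\big)^2\,\mathrm dx .$$

*The input consists of the modes, the times $t_2,\dots,t_n$, an interval for $t_1$, and a step function $y_d$ with one jump, all numbers being rational and written in binary. It is NP-hard to decide whether the minimum of $J$ over $t_1$ is zero.*

## 4. Proofs of the main results.

### 4.1. The upper bound.

*Proof of Theorem 3.2(i).* Fix $s<t$ in a phase of mode $i$. By (2.3), the map $\Phi:N(s)\mapsto N(t)$ changes only coordinate $i$. That coordinate is a minimum of finitely many affine functions, whose linear parts are $\delta\mapsto\delta_i$ and $\delta\mapsto(P_{ei}\delta)_i$.

A difference of two minima lies between the smallest and the largest difference of corresponding terms. Hence

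$$\Phi(N)-\Phi(\tilde N)=P(N-\tilde N),$$

where $P$ is a convex combination of the identity and the $P_{ei}$. In mode $0$, $\Phi$ is the identity.

Now move one switching time $t_k$ to $t_k+\varepsilon<t_{k+1}$, where $\varepsilon>0$. Up to time $t_k+\varepsilon$, the two count vectors differ by at most $\varepsilon$ in each coordinate. Afterwards they are subject to the same maps, at most $n$ in number. Expanding the product of convex combinations gives $|N(t)-\tilde N(t)|_\infty\le\Pi_n\varepsilon$ for all $t$. By (2.2),

$$\|V_e-\tilde V_e\|_\infty\le|\mathcal I|\,\Pi_n\,\varepsilon .$$

The contribution of road $e$ to $J(y)-J(\tilde y)$ is $\int_{W_e}p_e\,(y_e-\tilde y_e)\,\mathrm dx$ at time $T$, where

$$p_e:=\int_0^1\partial_1\psi_e\big(\tilde y_e+\theta(y_e-\tilde y_e),y_{d,e}\big)\,\mathrm d\theta .$$

By Lemma 2.2(iii), $p_e$ is bounded in $BV(W_e)$ independently of the plans and the initial data. Integration by parts bounds the contribution by $C\|V_e-\tilde V_e\|_\infty$.

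Thus $J$ is $C\Pi_n$-Lipschitz in each switching time. The set of ordered switching times is open and convex, so the $\ell^1$ bound follows. ∎

### 4.2. Realization of a product of projections.

*Proof of Theorem 3.2(ii).* Choose a product $P=P_{e_mi_m}\cdots P_{e_1i_1}$ with $0\le m\le n-2$, and indices $i_0,i_*$, such that

$$|P_{i_*i_0}|\ge\Pi_{n-2}/|\mathcal I|\ge\Pi_n/(|\mathcal I|\,\Pi_2),$$

where $P_{i_*i_0}$ denotes here an entry of $P$. We construct data for which $\partial Q/\partial t_1$ equals this entry.

*Step 1: constants.* For the approach flux $F$, the quotient $F(\omega)/\omega$ takes all values in $(0,F'(0))$, and $F'(0)=|f'(1)|$. Choose $\omega\in(0,1)$ with $a<TF(\omega)/\omega<b$. Then choose $Z,T_1>0$ with

$$2Z<\min\{a,\ TF(\omega)-\omega a,\ \omega b-TF(\omega)\},\qquad 2\Lambda T_1<Z,\qquad a<(T-T_1)F'(0).$$

*Step 2: the bounds $\bar N_e$.* Fix times $0<\theta_0<\dots<\theta_m<T_1$ and put $\nu^k:=\mathbf 1_{i_0}+\dots+\mathbf 1_{i_k}$. Let $\eta>0$ be such that $(m+1)\eta$ is smaller than every positive $\alpha_{ei}$. Prescribe $H_e(0):=0$ and

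$$H_e(\theta_k):=\begin{cases}\alpha_e\cdot\nu^k&\text{if }k\ge1\text{ and }e=e_k,\\ \alpha_e\cdot\nu^k+(k+1)\eta&\text{otherwise.}\end{cases} \tag{4.1}$$

These values increase strictly, because $\alpha_{e_ki_k}>k\eta$. Extend them to smooth functions on $[0,2T_1]$ with $H_e'>0$.

We claim that for small $\varepsilon>0$ there are $C^1$ data with $\bar N_e=\varepsilon H_e$ on $[0,T_1]$. With the flux $F$ of road $e$, define $\omega_e(t)\in(\sigma_F,1)$ and $z_e(t)$ by

$$F(\omega_e(t))=\varepsilon H_e'(t),\qquad z_e(t):=-tF'(\omega_e(t)).$$

As $\varepsilon\to0$, $z_e$ tends to $t\mapsto t|F'(1)|$ in $C^1([0,2T_1])$. So for small $\varepsilon$ we have $z_e'>0$ and $T_1|F'(1)|\le z_e(2T_1)<Z$.

Set $w_e^0(z_e(t)):=\omega_e(t)$. Continue $w_e^0$ as a $C^1$ function with values in $[0,1]$ that, on $[Z,\infty)$, equals $\omega$ for $e=i_*$ and $1$ otherwise.

Let $0<t\le T_1$. The function minimized in $V_e^0(t,0)$ has the derivative

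$$(F')^{-1}(-z/t)-w_e^0(z).$$

At $z=z_e(\theta)$ we have $-z/t=(\theta/t)F'(\omega_e(\theta))$, so this derivative has the sign of $\theta-t$. For $z\ge z_e(2T_1)$ it equals $1-w_e^0(z)\ge0$. The minimum is therefore attained at $z_e(t)$:

$$\bar N_e(t)=tF(\omega_e(t))+z_e(t)\omega_e(t)-\int_0^{z_e(t)}w_e^0 .$$

Differentiation gives $\bar N_e'=F(\omega_e)=\varepsilon H_e'$, which proves the claim.

*Step 3: the plan.* Use all red until $t_1$, mode $i_0$ on $(t_1,\theta_0)$, mode $i_k$ on $(\theta_{k-1},\theta_k)$, and all red afterwards. Subdividing the last phase gives exactly $n$ switching times.

For small $\varepsilon$, all $B_e$ are $1$-Lipschitz on $[0,T_1]$, so (2.4) applies. We may also assume $\varepsilon<\theta_0$ and $\varepsilon<\theta_k-\theta_{k-1}$.

Let $t_1=\theta_0-\varepsilon$. Induction with (4.1) gives $N(\theta_k)=\varepsilon\nu^k$. In the first green phase, the minimum (2.4) is attained only by its first term. In the phase ending at $\theta_k$, $k\ge1$, it is attained only by $B_{e_k}$. The same terms are active for nearby $t_1$, and therefore

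$$\partial N(T)/\partial t_1=-P\,\mathbf 1_{i_0}.$$

*Step 4: observation.* Changing $w^0$ on $[0,Z]$ changes $V^0$ by at most $Z$. So Lemma 2.4(i) gives

$$V_i^0(T,x)\le Z-x<0\quad(i\ne i_*,\ x\ge a),\qquad V_{i_*}^0(T,b)<0,\qquad V_{i_*}^0(T,a)>Z .$$

Since $V^B\ge0$, the only term of $Q$ in (2.5) that can depend on $t_1$ is $V_{i_*}(T,a)$.

For small $\varepsilon$ we have $N_{i_*}(T)<\min\{Z,K(T-T_1,a)\}$. Lemma 2.4(ii) then gives $V_{i_*}(T,a)=N_{i_*}(T)$. Hence $Q=\mathrm{const}-N_{i_*}(T)$ near $t_1=\theta_0-\varepsilon$, and $\partial Q/\partial t_1$ is the chosen entry of $P$. ∎

### 4.3. Classification.

*Proof of Theorem 3.3.* The projection $P_{ii}$ sets coordinate $i$ to zero; we call it a *reset*. If some product of projections has an eigenvalue of modulus greater than $1$, then $\rho(A)>1$.

Suppose that (B1) fails, and orient a cycle so that $\kappa>1$. Applying $P_{j_ki_{k+1}}$ and then resetting $i_k$ maps

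$$\mathbf 1_{i_k}\longmapsto-(\alpha_{j_ki_k}/\alpha_{j_ki_{k+1}})\,\mathbf 1_{i_{k+1}}.$$

Going around the cycle produces the eigenvalue $\pm\kappa$.

Now let (B1) hold. Then there are $p_e>0$ with $\alpha_{ji}=p_jp_i$ whenever $j\in\mathcal O$ and $\alpha_{ji}>0$. Indeed, define them along a spanning forest of the bipartite graph of positive entries; (B1) gives the identity on the remaining edges. In the coordinates $p_i\delta_i$, again called $\delta_i$, the projections are the resets and the operations

$$[i,E]:\qquad\delta_i\leftarrow-\sum_{l\in E\setminus\{i\}}\delta_l,\qquad E=\mathcal I_j\ni i .$$

**Case 1:** *(B2) holds.* The sets $E$ with at least three elements are pairwise equal or disjoint, and they do not meet those with two elements. Sets with one element give resets.

On a set $E$ with at least three elements, neither $[i,E]$ nor a reset increases $|\sum_E\delta_l|+\sum_E|\delta_l|$, by the triangle inequality. On the remaining coordinates no operation increases the maximum norm. Hence $\Pi_n$ is bounded.

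**Case 2:** *Two different sets $E,E'$ share two elements.* After renaming, $1,2\in E\cap E'$ and $3\in E\setminus E'$. With all other coordinates zero,

$$(1,0,0)\xrightarrow{[3,E]}(1,0,-1)\xrightarrow{[2,E']}(1,-1,-1)\xrightarrow{[1,E]}(2,-1,-1).$$

Two resets produce the eigenvalue $2$.

**Case 3:** *(B2) fails for sets with exactly one common element.* After renaming, $E\cap E'=\{1\}$, $2,3\in E$ and $4\in E'$. Then

$$\begin{aligned}
(1,0,0,0)&\xrightarrow{[4,E'],\ [2,E]}(1,-1,0,-1)\xrightarrow{\text{reset }1,\ [3,E]}(0,-1,1,-1)\\
&\xrightarrow{[1,E'],\ [2,E]}(1,-2,1,-1)\xrightarrow{\text{reset }3,\ [1,E]}(2,-2,0,-1).
\end{aligned}$$

Again two resets produce the eigenvalue $2$.

Cases 2 and 3 cover every failure of (B2). The assertion on $L_n(Q)$ follows from Theorem 3.2. ∎

### 4.4. Three-arm junctions with constant data.

Let the exits have constant densities above $\sigma$, with flux vector $Aq$. By Lemma 2.4(i), $\bar N_j(t)=(Aq)_j\,t$ and $\bar N_i(t)=t$. So (2.4) applies, and its term $e=i$ is redundant.

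In the variable $\xi(t):=N(t)-qt$, a phase of duration $\theta$ acts by the following rule.

**(R)** Subtract $\theta q$ from $\xi$. In mode $i$, then replace $\xi_i$ by the smallest of three candidates: $\xi_i+\theta$, and the two values that make $\alpha_j\cdot\xi=0$ for an exit $j$ fed by $i$.

This rule is invariant under a common scaling of $\xi$ and $\theta$.

*Proof of Theorem 3.5. Step 1: data.* Put

$$\delta:=\frac1{2(1+\kappa)},\qquad\Delta:=\frac{1-\delta}2,\qquad d:=\frac{\delta}{5\kappa},\qquad u_*:=\frac{\kappa\delta}{1+\kappa}.$$

For a small $\varepsilon>0$ let

$$q:=\varepsilon\,(1,g_1,g_1g_2),\qquad\ell:=\big(\Delta,\ \Delta,\ \delta-\varepsilon(1+d),\ \varepsilon(1+d)\big),$$

and choose the exit densities above $\sigma$ with flux vector $Aq$. In the variables $X_i:=\xi_i/q_i$, a phase first lowers every coordinate by its duration. The three exit equations become

$$X_1+X_2=0,\qquad X_2+X_3=0,\qquad\kappa X_3+X_1=0 .$$

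*Step 2: one round with durations $\ell$.* Write $X_1=u=u_*+dv$ at the start of the round, and consider the box

$$\mathcal K:=\{-2\kappa\le v\le1,\quad-2\le X_2\le0,\quad-2\le X_3\le u_*-\delta/2\}.$$

On $\mathcal K$ we have $0<u<\frac12$, $X_3<u$ and $(1+\kappa)u<2\Delta$. Fix $\varepsilon$ so small that, in the green phases of approaches 2 and 3, the first candidate in (R) exceeds $1$ in these variables. The remaining candidates are as follows.

- For $X_2$ they are $\Delta-u$ and $\Delta-X_3$. The first is strictly smaller.
- For $X_3$ they are $u$ and $(2\Delta-u)/\kappa$. The first is strictly smaller.
- After the red phase, the three candidates for $X_1$ are $u+d$, $\kappa(\delta-u)$ and $u+\delta$. The last is strictly larger than the first.

Since $\kappa(\delta-u_*)=u_*$, the round maps

$$v\mapsto\tau_\kappa(v):=\min\{v+1,-\kappa v\},\qquad X_2\mapsto-u-\delta,\qquad X_3\mapsto u-\delta .$$

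The values of $\tau_\kappa$ on $[-2\kappa,1]$ lie in $[1-2\kappa,\kappa/(1+\kappa)]$. So $\mathcal K$ is mapped into its interior.

*Step 3: the start.* For $h_0=1$ define $v_0$ by $1-t_1=\varepsilon(1+u_*+dv_0)$, and let $\mathcal T$ correspond to $|v_0|\le\frac12$. Since $u<1<\kappa$, neither exit limits the first green phase. The state at time $1$ is $X=(u_*+dv_0,-1,-1)$, which lies in the interior of $\mathcal K$.

*Step 4: perturbations.* The matrix $A$ has positive determinant. So for perturbed $A$ and exit densities, the vector $q$ determined by the exit fluxes stays close to the one above. After $k$ rounds use the variables $X_i=\xi_i/(h_kq_i)$, and write $X_1=u_*+dv_k$.

All candidates are affine functions of the state. Their coefficients depend continuously on $A$, $q$ and the normalized durations. The rescaling by $h_k/h_{k+1}$ is close to the identity. By compactness, all strict inequalities in Steps 2 and 3 persist for small $\eta$, uniformly in $k$ and $m$.

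Hence the states remain in $\mathcal K$, and $v_{k+1}=\tau_{(k)}(v_k)$. Here $\tau_{(k)}$ is the minimum of two affine functions whose coefficients tend to those of $v+1$ and $-\kappa v$ as $\eta\to0$. By Lemma 2.4(iii),

$$Q_1=\mathrm{const}-q_1d\,h_mv_m,\qquad\frac{\partial v_0}{\partial t_1}=-\frac1{q_1d\,h_0}. \tag{4.2}$$

*Step 5: conclusions.* For small $\eta$, the increasing branch raises $v$ by at least $\frac12$. It therefore cannot be used $p:=\lceil4\kappa+3\rceil$ times in a row. The slopes of the two branches are close to $1$ and $-\kappa$. After reducing $\eta$, any $p$ consecutive slopes thus have a product of modulus at least $(1+\kappa)/2=:\lambda^p$. This gives $|\partial v_m/\partial v_0|\ge c\lambda^m$, and (i) follows from (4.2) and $h_m\ge h_0$.

Since $v_m$ stays in $[-2\kappa,1]$, an interval of values of $t_1$ on which it is monotone has length $O(h_0\lambda^{-m})$. A subinterval three times as long as this bound contains two consecutive turning points. One of them is a strict local minimizer of $Q_1$, which proves (ii).

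Finally, let $G:=\{|v|\le1/(1+\kappa)\}$. On $G$ we have $\tau_\kappa(v)=-\kappa v$, so $\tau_{(k)}(G)\supset G$ for small $\eta$. The range of $v_0$ contains $G$, hence so does the range of $v_m$. With (4.2) this gives (iii). ∎

*Proof of Theorem 3.7.* Here $q=(3,2,4)/13$. We measure times and counts in units of $h$. The exit equations are

$$4\xi_1+3\xi_2=0,\qquad\xi_2+\xi_3=0,\qquad2\xi_1+3\xi_3=0.$$

We claim that each round starts in a state

$$\xi=\big(6+v,\ \beta'-\tfrac43v,\ \beta+\tfrac43v\big),\qquad v\in[-4,2],\quad\beta'\ge-22,\quad-27\le\beta\le4. \tag{4.3}$$

At time $78$ we have $N_1=\min\{78-t_1,27,54\}=78-t_1$ and $N_2=N_3=0$. So (4.3) holds with $v=54-t_1$, $\beta'=-12+\frac43v$ and $\beta=-24-\frac43v$.

Starting from (4.3), rule (R) gives these candidates:

| mode | duration | first candidate | exit candidates | minimum |
|---|---|---|---|---|
| 2 | 39 | $\beta'+33-\frac43v$ | $4-\frac43v,\quad 12-\beta-\frac43v$ | $4-\frac43v$ |
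| 3 | 78 | $\beta+42+\frac43v$ | $8+\frac43v,\quad 14-\frac23v$ | $8+\frac43v$ |
| 1 | 39 | $9+v$ | $6-2v,\quad \frac{21}2+v$ | $6+\tau(v)$ |

The round ends at $\xi=(6+\tau(v),\,-14-\frac43v,\,-4+\frac43v)$. The new parameters are $\tau(v)\in[-4,2]$ and

$$\beta'_{\rm new}=-14+\tfrac43(\tau(v)-v),\qquad\beta_{\rm new}=-4-\tfrac43(\tau(v)-v). \tag{4.4}$$

Since $-6\le\tau(v)-v\le3$, the claim follows. After $m+1$ rounds, $\xi_2=-14-\frac43\tau^m(54-t_1)$, and Lemma 2.4(iii) gives the formula for $Q_2$.

The map $\tau$ sends $[-4,-1]$ onto $[-1,2]$ with slope $1$, and $[-1,2]$ onto $[-4,2]$ with slope $-2$. This gives the bound on the slopes.

It also shows that each affine branch of $\tau^k$ has image $[-4,2]$ or $[-1,2]$. In the next step, a branch of the first kind produces one of each kind, and a branch of the second kind produces one of the first. Hence $\tau^k$ has $\mathrm{Fib}_{k+1}$ branches of the first kind.

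So $\tau^{m-3}$ takes the value $-1$ at no fewer than $\mathrm{Fib}_{m-2}$ interior points of branches. Following the orbit $-1\mapsto2\mapsto-4\mapsto-1$, we see that $\tau^3$ has a strict local minimum at $-1$, with value $-1$. These points are therefore strict local minimizers of $\tau^m$. They are not global, since $\min\tau^m=-4$. ∎

### 4.5. Hardness.

*Proof of Theorem 3.8.* We reduce from the NP-complete subset sum problem [12]. Given positive integers $\nu_1,\dots,\nu_r$ and $\nu\le\sum_k\nu_k$, one has to decide whether $\sum_{k\in S}\nu_k=\nu$ for some set $S$.

Fix $T_0$ rational. Take the basic plan with rounds $0,\dots,2r-1$ and $h:=T_0/(78+312r)$, and measure times and counts in units of $h$. Let $v_l$ be the value of $v$ at the start of round $l$.

We hand parts of the green time of approach 3 to approaches 4 and 5. By (2.4), the vector $(N_1,N_2,N_3+N_4+N_5)$ then evolves exactly as $N$ did in Theorem 3.7.

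*Step 1: the flux within a phase.* By (4.3) and (R), the number of vehicles served in the first $\theta$ time units of the long phase is

$$\min\big\{\theta,\ \ 8-\beta+\tfrac6{13}\theta,\ \ 14-2v-\beta+\tfrac6{13}\theta\big\}.$$

The last term exceeds the second. So the flux is $1$ until $\theta^*:=\frac{13}7(8-\beta)$, and $\frac6{13}$ afterwards. If $l\ge1$ and $v_{l-1}\ge-1$, then (4.4) gives for round $l$

$$\theta_l^*=\tfrac{52}7\,(3-v_{l-1}). \tag{4.5}$$

*Step 2: the instance.* Let $\varepsilon:=1/\max_k\nu_k$. In the long phase of round $2k-1$, give the interval $(17,17+\varepsilon\nu_k)$ to approach 4 and $(17+\varepsilon\nu_k,17+2\varepsilon\nu_k)$ to approach 5.

Let $l_{4,k}$ and $l_{5,k}$ be the lengths of the parts of these intervals that precede $\theta^*_{2k-1}$. Then

$$N_i(T)=\tfrac6{13}\,\varepsilon\sum_k\nu_k+\tfrac7{13}\sum_kl_{i,k},\qquad i=4,5 .$$

Let $y_d$ be the profile from Lemma 2.4(iii) that belongs to the count $\frac6{13}\varepsilon\sum_k\nu_k+\frac7{13}\varepsilon\nu$. All input data are rational and computable in polynomial time. Moreover,

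$$J=0\iff\sum_kl_{4,k}=\sum_kl_{5,k}=\varepsilon\nu . \tag{4.6}$$

*Step 3: equivalence.* We always have $l_{4,k}\ge l_{5,k}$, with equality only if both lengths are $0$ or both are $\varepsilon\nu_k$. Thus $J=0$ yields a solution of the subset sum problem.

Conversely, let $S$ be a solution. The iterate $\tau^2$ equals $4v$ on $[0,\frac38]$ and $3-2v$ on $[\frac34,\frac32]$. It maps both intervals onto $[0,\frac32]$. Taking successive preimages, we find $v_0\in[0,\frac32]$ with

$$v_{2k-2}\in[0,\tfrac38]\quad(k\in S),\qquad v_{2k-2}\in[\tfrac34,\tfrac32]\quad(k\notin S).$$

By (4.5), $\theta^*_{2k-1}>19$ in the first case and $\theta^*_{2k-1}<17$ in the second. All inserted intervals lie in $[17,19]$. So (4.6) gives $J=0$ at $t_1=54-v_0$. ∎

## 5. Conclusion and future work.

For a signal that serves one approach at a time, we have found the worst-case growth of switching time sensitivities up to constant factors. The uniform bound available for switched boundary data extends exactly to the junctions satisfying (B1) and (B2). At three-arm junctions outside this class, suitable constant data already make the kinks of the objective exponentially dense in an interval. A junction version of the calculus in [18] can therefore guarantee differentiability only on neighborhoods that are, in general, exponentially small in the number of switches.

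Several questions remain open. The lower bound in Theorem 3.2 uses data depending on $n$, and we have shown that constant data attain the same order only for the junction (3.1). Theorem 3.8 concerns exact minimization and does not exclude efficient approximation to a fixed accuracy. We have also not treated source terms or modes with several simultaneous green approaches.

## REFERENCES

[1] J. Breitkopf and S. Ulbrich, *A sensitivity calculus for optimal control of the generalized Riemann problem for hyperbolic systems of conservation laws*, arXiv:2509.22076, 2025.

[2] C. Chase, J. Serrano, and P. J. Ramadge, *Periodicity and chaos from switched flow systems: contrasting examples of discretely controlled continuous systems*, IEEE Trans. Automat. Control, 38 (1993), pp. 70–83.

[3] G. M. Coclite, M. Garavello, and B. Piccoli, *Traffic flow on a road network*, SIAM J. Math. Anal., 36 (2005), pp. 1862–1886.

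[4] C. M. Dafermos, *Generalized characteristics and the structure of solutions of hyperbolic conservation laws*, Indiana Univ. Math. J., 26 (1977), pp. 1097–1119.

[5] C. F. Daganzo, *The cell transmission model, part II: Network traffic*, Transp. Res. Part B, 29 (1995), pp. 79–93.

[6] ———, *A variational formulation of kinematic waves: basic theory and complex boundary conditions*, Transp. Res. Part B, 39 (2005), pp. 187–196.

[7] P. Dupuis and H. Ishii, *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics Stochastics Rep., 35 (1991), pp. 31–62.

[8] Q.-J. Gan, W.-L. Jin, and V. V. Gayah, *Analysis of traffic statics and dynamics in a signalized double-ring network: A Poincaré map approach*, arXiv:1506.03122, 2015.

[9] K. Han, V. V. Gayah, B. Piccoli, T. L. Friesz, and T. Yao, *On the continuum approximation of the on-and-off signal control on dynamic traffic networks*, Transp. Res. Part B, 61 (2014), pp. 73–97.

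[10] K. Han, B. Piccoli, and W. Y. Szeto, *Continuous-time link-based kinematic wave model: formulation, solution existence, and well-posedness*, Transportmetrica B, 4 (2016), pp. 187–222.

[11] W.-L. Jin, *Stability and bifurcation in network traffic flow: A Poincaré map approach*, arXiv:1307.7671, 2013.

[12] R. M. Karp, *Reducibility among combinatorial problems*, in Complexity of Computer Computations, Plenum, New York, 1972, pp. 85–103.

[13] P. LeFloch, *Explicit formula for scalar nonlinear conservation laws with boundary condition*, Math. Methods Appl. Sci., 10 (1988), pp. 265–287.

[14] D. Lipshutz and K. Ramanan, *On directional derivatives of Skorokhod maps in convex polyhedral domains*, Ann. Appl. Probab., 28 (2018), pp. 688–750.

[15] A. Muralidharan, R. Pedarsani, and P. Varaiya, *Analysis of fixed-time control*, arXiv:1408.4229, 2014.

[16] G. F. Newell, *A simplified theory of kinematic waves in highway traffic, part I: General theory*, Transp. Res. Part B, 27 (1993), pp. 281–287.

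[17] C. H. Papadimitriou and J. N. Tsitsiklis, *The complexity of optimal queuing network control*, Math. Oper. Res., 24 (1999), pp. 293–305.

[18] S. Pfaff and S. Ulbrich, *Optimal boundary control of nonlinear hyperbolic conservation laws with switched boundary data*, SIAM J. Control Optim., 53 (2015), pp. 1250–1277.

[19] ———, *Optimal control of nonlinear hyperbolic conservation laws by on/off-switching*, Optim. Methods Softw., 32 (2017), pp. 904–939.

[20] J. M. Schmitt and S. Ulbrich, *Optimal boundary control of hyperbolic balance laws with state constraints*, SIAM J. Control Optim., 59 (2021), pp. 1341–1369.

[21] B. A. Toledo, V. Muñoz, J. Rogan, C. Tenreiro, and J. A. Valdivia, *Modeling traffic through a sequence of traffic lights*, Phys. Rev. E, 70 (2004), 016107.

[22] S. Ulbrich, *A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms*, SIAM J. Control Optim., 41 (2002), pp. 740–797.

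[23] A. Vasseur, *Strong traces for solutions of multidimensional scalar conservation laws*, Arch. Ration. Mech. Anal., 160 (2001), pp. 181–193.
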